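\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{leme}{Lemma}[section]
\newtheorem{dfnt}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Null controllability of a degenerate parabolic equation with a superlinear gradient term: the critical degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
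\maketitle

\begin{abstract}
We study the equation $y_t-\dv(A\nabla y)+F(y,\nabla y)=h$ in a smooth bounded domain of any dimension, with a control supported in an interior open set. The normal and tangential diffusion coefficients behave like $d^\alpha$ and $d^\beta$, where $d$ is the distance to the boundary and $\alpha+\beta<2$. The function $F$ is locally Lipschitz, vanishes at the origin and satisfies two one-sided conditions. No upper bound is imposed on its growth, and solutions are understood in the viscosity sense. Suppose that $\alpha<1$, or that $\alpha=1$ and $F$ is coercive in the gradient with slope less than one at the origin. We prove that small data are null controllable in any time. If $F$ depends on the gradient only, data of any size are null controllable in large time. For $F=|\nabla y|^q$, $q>1$, the threshold $\alpha=1$ is exact: when $\alpha>1$, there are arbitrarily small data that cannot be driven to zero in any time. The positive result includes the range $q\alpha\ge1$, where we show that arbitrarily small solutions can lose the Dirichlet condition instantly. The proof couples an interior Carleman estimate with the maximum principle in a boundary layer that collapses at the final time.
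\end{abstract}

\textbf{2020} Mathematics Subject Classification. 35K58; 35K65; 35D40; 93B05; 93C20.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary, and let $\omega\Subset\Omega$ be a nonempty open set. Given $T>0$, write $Q=(0,T]\times\Omega$. This paper concerns the degenerate semilinear equation
\begin{equation}\label{eq}
\left\{
\begin{array}{rclll}
y_t-\dv(A(x)\nabla y)+F(y,\nabla y)&=&h&\mbox{in}&Q,\\
y&=&0&\mbox{on}&(0,T]\times\partial\Omega,\\
y(0,\cdot)&=&y^0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
A \emph{control} is a H\"older continuous function $h$ on $\overline Q$ supported in $[0,T]\times\omega$. The datum $y^0$ belongs to the set $X$ of bounded upper semicontinuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. In particular, $X$ contains $C_0(\Omega)$. The state $y$ is the Perron solution, that is, the largest viscosity subsolution (Definition \ref{defsol}). It equals the classical solution whenever there is one that is continuous on $\overline Q$.

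The matrix $A$ is smooth, symmetric and positive definite in $\Omega$. Put $d(x)=\mathrm{dist}(x,\partial\Omega)$ and $\nu=\nabla d$. We assume that, near each connected component $\Gamma$ of $\partial\Omega$,
\begin{equation}\label{A}
\begin{gathered}
A=a(d)\,\nu\otimes\nu+\tilde a(d)\,(\mathrm{Id}-\nu\otimes\nu),\qquad a(d)=d^\alpha a_0(d),\qquad \tilde a(d)=d^\beta a_0(d),\\
\alpha\ge0,\qquad\beta\ge0,\qquad\alpha+\beta<2,
\end{gathered}
\end{equation}
where $a_0$ is smooth up to $0$ and $a_0(0)=1$. The quantities $\alpha,\beta,a_0$ may depend on $\Gamma$, and $\beta=0$ if $n=1$. We set
\[
\bar\alpha=\max_\Gamma\alpha,\qquad \gamma=\max_\Gamma\frac{\beta}{2-\alpha}\in[0,1).
\]

\begin{assumption}\label{assum}
The nonlinearity $F:\R\times\R^n\to\R$ has the following properties.
\begin{itemize}
\item[$(H_1)$] $F$ is locally Lipschitz and $F(0,0)=0$.
\item[$(H_2)$] For some $L_0\ge0$, the map $s\mapsto F(s,p)+L_0s$ is nondecreasing for every $p$.
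\item[$(H_3)$] For each $R>0$ there are $\kappa\in\R$ and $C_R\ge0$ such that $F(s,p)\ge\kappa|p|-C_R$ for $|s|\le R$. If $\bar\alpha\ge1$, we require $\kappa>0$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition \eqref{A} covers $(x^\alpha y_x)_x$ on $(0,1)$, the operator $(x(1-x)y_x)_x$ of population genetics, and $\dv(d^\alpha\nabla y)$ with $\alpha<1$. Assumption \ref{assum} allows $|p|^q$ for every $q\ge1$, as well as $e^{|p|^2}-1$ and nonconvex functions. When $\bar\alpha<1$, it also allows every globally Lipschitz $F$ with $F(0,0)=0$.
\end{remark}

Our starting point is the work of Djomegne, Kenne, Dorville and Zongo \cite{DKDZ}, whose aim is to bring a term $F(y,y_x)$ into the hierarchical control of a weakly degenerate equation. They take $F=F_1y+F_2y_x$ globally Lipschitz, and their hypotheses give $|F_2|\le Cx$ on $(0,1)$. Since $F$ does not depend on $x$, this forces $F_2=0$. A basic question therefore remains even when the leader acts alone: which gradient terms are compatible with the null controllability of a degenerate equation?

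Without a gradient term, the equation $y_t-(x^\alpha y_x)_x=h$ is null controllable exactly when $\alpha<2$ \cite{ACF,CMV04,CMV08}. Planar domains with $\beta=0$ are treated in \cite{CMV16}. For $\alpha=\beta<1$, the linear problem was solved recently by Yang, Gu and Zhou on a square \cite{YGZ} and by Liu and Wu in smooth domains \cite{LW}. The latter paper also gives counterexamples for $\alpha=\beta\ge1$, which explains the last inequality in \eqref{A}.

Concerning first order terms, Wang and Du \cite{WD} obtained the null controllability of
\[
y_t-(x^\alpha y_x)_x+(b(t,x)y)_x+c(t,x)y=h
\]
for $\alpha<1/2$. A convection term $by_x$ with $b\in W^{2,1}_\infty$ is allowed for $\alpha<1$ in \cite{WZDL}. Flores and de Teresa \cite{FdT} considered globally Lipschitz nonlinearities whose dependence on $y_x$ vanishes at least linearly at the degenerate point. For uniformly parabolic equations, slightly superlinear gradient terms were studied in \cite{DFGZ}. Porretta and Zuazua \cite{PZ} proved that the viscous Hamilton--Jacobi equation, with the Laplacian and a power of $|\nabla y|$, is null controllable in large time, and that a waiting time is unavoidable. To our knowledge, no such result is available for a degenerate diffusion.

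The usual route to a local result is to treat $|\nabla y|^q$ as a small remainder. Here this route is closed. Solutions of the linear equation behave like $d^{1-\alpha}$ when $0<\alpha<1$. However small they are, $|\nabla y|^q$ is then of order $d^{-q\alpha}$, which is not integrable if $q\alpha\ge1$.

\subsection{Main results}

Condition \eqref{A} and Assumption \ref{assum} are in force throughout the paper. The first result shows that, up to linear degeneracy, the growth of $F$ is no obstacle.

\begin{theorem}\label{main}
Suppose that either $\bar\alpha<1$, or $\bar\alpha=1$ and $\limsup_{p\to0}|F(0,p)|/|p|<1$.
\begin{enumerate}[(a)]
\item For every $\ell>(1+\gamma)/(1-\gamma)$ there is $C>0$ with the following property. If $T\in(0,1]$, $y^0\in X$ and $\|y^0\|_\infty\le e^{-C/T^\ell}$, then there is a control with
\[
\|h\|_\infty\le e^{C/T^\ell}\|y^0\|_\infty
\]
for which the solution of \eqref{eq} satisfies $y(T,\cdot)=0$.
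\item If $F$ does not depend on $s$, there is $C>0$ such that every $y^0\in X$ can be driven to zero in any time $T\ge C(1+\|y^0\|_\infty)$ by a control with $\|h\|_\infty\le1$.
\end{enumerate}
\end{theorem}

The second result describes the effect of the gradient term at the boundary.

\begin{theorem}\label{neg}
Suppose that $F=F(p)\ge0$. Let $\Gamma$ be a component of $\partial\Omega$ with exponent $\alpha$, and let $y^0\in X$ satisfy $y^0\le-\eps d^{2-\alpha}$ near $\Gamma$ for some $\eps>0$. Let $T>0$ and the control $h$ be arbitrary.
\begin{enumerate}[(a)]
\item If $\alpha\ge1$, or if $F(p)=|p|^q$ with $q>1$ and $q\alpha\ge1$, then for all small $t>0$
\begin{equation}\label{loss}
\limsup_{\Omega\ni x\to\Gamma}y(t,x)<0 .
\end{equation}
\item If $\alpha>1$, then \eqref{loss} holds for every $t\in(0,T]$. In particular, $y(T,\cdot)\ne0$.
\end{enumerate}
\end{theorem}

Since $C_0(\Omega)$ contains arbitrarily small data of this kind, we obtain a complete answer for power nonlinearities.

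\begin{coro}
Let $F(p)=|p|^q$ with $q>1$. If $\bar\alpha\le1$, then \eqref{eq} is locally null controllable in $C_0(\Omega)$ in arbitrarily small time, and every datum in $C_0(\Omega)$ can be driven to zero in finite time. If $\bar\alpha>1$, then every neighbourhood of $0$ in $C_0(\Omega)$ contains a datum that cannot be driven to zero in any time.
\end{coro}

\begin{remark}
\begin{enumerate}[(a)]
\item In one dimension, a power of the gradient thus lowers the threshold from $\alpha=2$ to $\alpha=1$, whatever the value of $q>1$. Theorem \ref{neg}(b) applies even to $F(p)=(|p|-1)^+$, which is globally Lipschitz and vanishes near the origin.
\item The proof of Theorem \ref{neg} uses only that $y$ is a bounded viscosity subsolution in $Q$ with $y(0,\cdot)\le y^0$. The obstruction does not depend on how the boundary condition is interpreted.
\item When $1/q\le\alpha<1$, the linearized equation keeps the Dirichlet condition, while \eqref{eq} loses it at once for some arbitrarily small data. Theorem \ref{main} applies nonetheless. For the Laplacian, such a loss requires $q>2$ and large data \cite{BDL,PS}.
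\end{enumerate}
\end{remark}

To prove Theorem \ref{main}, we look for the state in the form $y=u+Z$. The function $u$ solves the full nonlinear problem, with an artificial damping outside a boundary layer whose width $\delta(t)$ tends to $0$ as $t\to T$. The layer is thin, so $u$ decays very fast. This decay is proved with a barrier whose gradient is small, so the values of $F$ far from the origin play no role. The barrier has the profile $d^{2-\alpha}$, which is Lipschitz exactly when $\alpha\le1$. The function $Z$ vanishes near the boundary and uses the control to reproduce the damping. Cutting $Z$ off creates an error, which is fed back into the equation for $u$. A Carleman weight makes this feedback exponentially small.

Several of the tools are classical. The Carleman weight and the duality argument come from Fursikov and Imanuvilov \cite{FI}. A similar power of the distance appears in the weight of \cite{YGZ}, and an elliptic Carleman estimate outside a thin layer is used in \cite{LW}. Our gradient bound uses the doubling method of Ishii and Lions \cite{IL}, together with Savin's observation \cite{Sa} that small solutions see the equation only near the origin. Letting the solution decay before applying a local control is the strategy of \cite{PZ}. Barriers that are singular at the boundary are used in \cite{LL} and, for degenerate diffusions, in \cite{CCR}.

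Section \ref{well} defines the solution. Section \ref{carl} contains the Carleman estimate, and Section \ref{layer} the estimates for the damped problem. Theorems \ref{main} and \ref{neg} are proved in Sections \ref{null} and \ref{lack}. Section \ref{concl} concludes, and two auxiliary proofs are placed in the Appendix.

\section{Well-posedness result}\label{well}

We write $\A y=\dv(A\nabla y)$ and $P=\partial_t-\A$. Near the boundary, a function of $d$ alone satisfies
\begin{equation}\label{radial}
\A\,W(d)=(aW')'+aW'\Delta d .
\end{equation}
Hence
\[
-\A d^\sigma+\kappa|\nabla d^\sigma|=\sigma d^{\sigma-1}\big[\kappa+d^{\alpha-1}(1-\alpha-\sigma+O(d))\big].
\]
For $\kappa$ as in $(H_3)$ and $\sigma>0$ small, it follows that
\begin{equation}\label{bdry}
-\A d^\sigma+\kappa|\nabla d^\sigma|\longrightarrow+\infty\quad\mbox{as } d\to0 .
\end{equation}

Let $V\ge0$ and $f$ be H\"older continuous on $\overline Q$, and let $y^0\in X$. We need the slightly more general problem
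\begin{equation}\label{gen}
Py+F(y,\nabla y)+Vy=f\ \mbox{ in }Q,\qquad y=0\ \mbox{ on }(0,T]\times\partial\Omega,\qquad y(0,\cdot)=y^0 .
\end{equation}

\begin{dfnt}\label{defsol}
An upper semicontinuous function $w$ is a viscosity subsolution in $Q$ if
\[
P\phi+F(w,\nabla\phi)+Vw\le f
\]
at each point where $w-\phi$ has a local maximum relative to $Q$, for every $\phi$ of class $C^{1,2}$. It is a subsolution of \eqref{gen} if, moreover, it is bounded and upper semicontinuous on $\overline Q$, $w\le0$ on $[0,T]\times\partial\Omega$, and $w(0,\cdot)\le y^0$. The solution of \eqref{gen} is the largest subsolution.
\end{dfnt}

By Perron's argument \cite[Section 4]{CIL}, the lower semicontinuous envelope of the solution is a viscosity supersolution in $(0,T)\times\Omega$. We shall only need to compare with smooth functions.

\begin{leme}\label{comp}
Let $D\subset\Omega$ be open and $\eps_1,\eps_2\ge0$. Let $w$ be upper semicontinuous and $U$ continuous on $[t_0,t_1]\times\overline D$. Suppose that, in $(t_0,t_1]\times D$, the function $w$ is a viscosity subsolution and $U$ is of class $C^{1,2}$ with $PU+F(U,\nabla U)+VU\ge f-\eps_1$. If $w\le U+\eps_2$ on the parabolic boundary, then
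\[
w\le U+e^{L_0(t-t_0)}\big(\eps_2+\eps_1(t-t_0)\big).
\]
This holds for any continuous $F$ satisfying $(H_2)$.
\end{leme}

\begin{proof}
By $(H_2)$, the right-hand side is a supersolution, so we may assume $\eps_1=\eps_2=0$. Take $\lambda>L_0$ and suppose that $e^{-\lambda t}(w-U)$ has a positive maximum $N$. Testing with $U+Ne^{\lambda t}$ gives $(\lambda-L_0)N\le0$, a contradiction.
\end{proof}

For large $k$, let
\[
\Omega_k=\{d>1/k\},\qquad F_k(s,p)=\min\{F(s,p),\,k(1+|p|)\}.
\]
The functions $F_k$ satisfy $(H_2)$ and $(H_3)$ with the same constants as $F$. On any bounded set they equal $F$ once $k$ is large. The continuous functions $\hat y_k(x)=\max_{x'\in\overline\Omega}\{y^0(x')-k|x-x'|\}$ decrease to $y^0$. Choose $\pi_k\in C_c(\Omega_k;[0,1])$ equal to $1$ on $\{d\ge2/k\}$. The approximate problems are
\begin{equation}\label{app}
Py_k+F_k(y_k,\nabla y_k)+Vy_k=f\ \mbox{ in }(0,T]\times\Omega_k,\qquad y_k|_{\partial\Omega_k}=0,\qquad y_k(0,\cdot)=\pi_k\hat y_k .
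\end{equation}

\begin{prop}\label{exis}
Problem \eqref{app} has a unique classical solution, and
\begin{equation}\label{sup}
\|y_k\|_\infty\le e^{L_0T}\big(\|y^0\|_\infty+T\|f\|_\infty\big).
\end{equation}
Problem \eqref{gen} has a solution $y$, and $y_k\to y$ pointwise in $[0,T]\times\Omega$. For $0<t_1<T$, we have $y(t_1,\cdot)\in X$, and the restriction of $y$ to $[t_1,T]$ is the solution with this initial datum.
\end{prop}

The proof is in the Appendix. It follows that $y$ satisfies \eqref{sup}. By Lemma \ref{comp} applied to \eqref{app}, changing $f$ by at most $\eps$ changes $y$ by at most $Te^{L_0T}\eps$.

\section{Carleman estimates}\label{carl}

In Sections \ref{carl}--\ref{null} we assume the hypotheses of Theorem \ref{main}. We fix $R_0\in(0,1]$, $L$ and $L_1$ such that
\begin{equation}\label{small}
|F(s,p)|\le L_1|s|+L|p|\quad\mbox{for }|s|,|p|\le R_0,\qquad\mbox{with } L<1\mbox{ if }\bar\alpha=1 .
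\end{equation}
Positive constants $c,C$ do not depend on $T$, $k$ or the datum. The symbol $o(1)$ denotes a quantity that tends to $0$ as $T\to0$, uniformly in all other variables.

\subsection{The weight functions}

Put $\langle\xi,\xi'\rangle=A\xi\cdot\xi'$ and $|\xi|_A^2=\langle\xi,\xi\rangle$. For a smooth function $\psi$, define the quadratic form
\[
H_\psi(\xi)=\big((A\xi\cdot\nabla)(A\nabla\psi)\big)\cdot\xi-\tfrac12\big((A\nabla\psi\cdot\nabla)A\big)\xi\cdot\xi .
\]
This is the Hessian of $\psi$ for the metric $A^{-1}$. Direct differentiation gives
\begin{equation}\label{hess}
\begin{gathered}
H_\psi(\nabla w)=\big\langle\nabla w,\nabla\langle\nabla\psi,\nabla w\rangle\big\rangle-\tfrac12\big\langle\nabla\psi,\nabla|\nabla w|_A^2\big\rangle,\\
H_{\Psi(\psi)}(\xi)=\Psi'(\psi)H_\psi(\xi)+\Psi''(\psi)\langle\nabla\psi,\xi\rangle^2 .
\end{gathered}
\end{equation}
Near $\Gamma$, let
\[
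r=\int_0^d a(\sigma)^{-1/2}\,d\sigma\sim\frac{2}{2-\alpha}\,d^{1-\alpha/2}.
\]
Fix nonempty open sets $\omega_0\Subset\omega_1\Subset\omega$. We extend $r$ to a smooth positive function on $\Omega$ with $\nabla r\ne0$ outside $\omega_0$. As in \cite{FI}, one takes a Morse extension and moves its finitely many critical points into $\omega_0$ by a diffeomorphism that is the identity near $\partial\Omega$.

Near $\Gamma$ we have $|\nabla r|_A=1$. By \eqref{radial}, $\A r=(\sqrt a)'+\sqrt a\,\Delta d$, which is $d^{\alpha/2-1}$ times a function smooth up to $\Gamma$. Therefore
\begin{equation}\label{r1}
|\A r|\le\frac Cr,\qquad|\nabla\A r|_A\le\frac C{r^2},\qquad\A(r^2)\to\frac4{2-\alpha}\quad\mbox{as }x\to\Gamma .
\end{equation}
These facts hold for every $\alpha<2$. Next, $|\nabla(r^2)|\sim\frac4{2-\alpha}d^{1-\alpha}$, and $\max\{\alpha,\beta\}\le2-\alpha$ when $\alpha\le1$. Under our hypotheses, we thus have
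\begin{equation}\label{r2}
|\xi|\le\frac Cr|\xi|_A\ \mbox{ in }\Omega,\qquad\A(r^2)-L|\nabla(r^2)|\ge c\ \mbox{ near }\partial\Omega .
\end{equation}

The inequality $\ell>(1+\gamma)/(1-\gamma)$ means that $1+\gamma<2\ell/(\ell+1)$. We can therefore fix $m$ and $j$ with
\begin{equation}\label{expo}
1+\gamma<m<2,\qquad jm<\ell<2j-1 .
\end{equation}
Note that $\ell>1$ and $j>1$.

\begin{leme}\label{weight}
For $\lambda$ large, let $\psi=\Psi(r)$, where $\Psi(r)=\int_0^rm\sigma^{m-1}e^{2\lambda\sigma}d\sigma$. There is a smooth function $\mu$ such that, in $\Omega\setminus\omega_0$,
\begin{gather*}
H_\psi(\xi)+\mu|\xi|_A^2\ge cr^{m-2}|\xi|_A^2,\qquad H_\psi(\nabla\psi)-\mu|\nabla\psi|_A^2\ge cr^{3m-4},\\
|\nabla\psi|_A\le Cr^{m-1},\qquad|\mu|\le Cr^{m-2},\qquad|\nabla\mu|_A+|\nabla\A\psi|_A\le Cr^{m-3}.
\end{gather*}
\end{leme}

\begin{proof}
Near $\Gamma$, we have $A\nabla r=\sqrt a\,\nu$ and $(\nu\cdot\nabla)\nu=0$. If $\xi'$ is the part of $\xi$ orthogonal to $\nu$, we find
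\[
H_r(\xi)=\sqrt a\,\Big(\tilde a\,D^2d\,\xi'\cdot\xi'-\tfrac12\tilde a'|\xi'|^2\Big).
\]
Moreover, $r\sqrt a\,\tilde a'/(2\tilde a)\to\beta/(2-\alpha)$ at $\Gamma$. Fix $\gamma<\gamma_0<\gamma_1<m-1$. Since $\nabla r\ne0$ outside $\omega_0$, for large $\lambda$ we have
\[
H_r(\xi)\ge-\Big(\frac{\gamma_0}r+\lambda\Big)|\nabla r|_A^2|\xi|_A^2,\qquad H_r(\nabla r)\ge-\lambda|\nabla r|_A^4\qquad\mbox{in }\Omega\setminus\omega_0 .
\]
Take $\mu=\Psi'(r)|\nabla r|_A^2(\gamma_1/r+\lambda)$. We use \eqref{hess} and $\Psi''/\Psi'=(m-1)/r+2\lambda$. The first two quantities in the statement are then bounded below by
\[
\frac{\gamma_1-\gamma_0}{r}\,\Psi'\,|\nabla r|_A^2|\xi|_A^2\qquad\mbox{and}\qquad\frac{m-1-\gamma_1}{r}\,(\Psi')^3|\nabla r|_A^4 .
\]
The upper bounds follow from \eqref{r1}.
\end{proof}

Fix $\vartheta\in C^\infty([1/4,1])$ that vanishes at the endpoints and is positive between them. We take it nondecreasing on $[1/4,1/2]$, equal to $1$ on $[1/2,3/4]$ and nonincreasing on $[3/4,1]$. On $I=(T/4,T)$, define
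\[
\tau(t)=T\vartheta(t/T),\qquad\Theta=\tau^{-\ell},\qquad\varphi=\Theta\,(K-\psi),\qquad\mbox{where }K=2+\sup\psi .
\]
Thus $0<\tau\le T$, $|\tau'|+\tau|\tau''|\le C$ and $\varphi\ge2\Theta$. The width of the boundary layer is the smooth nonincreasing function
\[
\delta(t)=T^j\ \mbox{ on }[0,3T/4],\qquad\delta(t)=\tau(t)^j\ \mbox{ on }[T/2,T).
\]
It satisfies $\delta\ge\tau^j$ on $I$. Finally, set
\begin{gather*}
\D=\big\{(t,x)\in I\times(\Omega\setminus\overline{\omega_0}):\ r(x)>\delta(t)/4\big\},\\
\Lambda=\Theta r^m,\qquad M=\Lambda^{3/2}r^{-2},\qquad M_1=\Lambda^{1/2}r^{-1}.
\end{gather*}
In $\D$ we have $\Lambda\ge c\tau^{jm-\ell}$, $\Lambda r^{-2}\ge c\Theta$ and $\Lambda^2r^{-2}=\Theta^2r^{2m-2}\ge c\tau^{-2j}$. By \eqref{expo},
\begin{equation}\label{par}
\frac1\Lambda=o(1),\qquad\frac1\tau\le C\frac{\Lambda}{r^2},\qquad\frac\Theta\tau=o(1)\frac{\Lambda^2}{r^2}\qquad\mbox{in }\D .
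\end{equation}

\subsection{A Carleman estimate outside the boundary layer}

\begin{prop}\label{carleman}
For small $T$ and every $\rho\in C_c^\infty(\D)$,
\[
\|e^{-\varphi}\rho\|_{L^2(\D)}\le C\|M^{-1}e^{-\varphi}(\rho_t+\A\rho)\|_{L^2(\D)}.
\]
\end{prop}

\begin{proof}
Write $\rho=Me^\varphi w$ and $\mathcal I=\int_\D(M_1^2|\nabla w|_A^2+M^2w^2)$. Then
\[
M^{-1}e^{-\varphi}(\rho_t+\A\rho)=P_1w+P_2w+P_3w,
\]
where
\[
P_1w=\A w+(|\nabla\varphi|_A^2+\varphi_t)w,\qquad P_2w=w_t+2\langle\nabla\varphi,\nabla w\rangle+(\A\varphi-2\Theta\mu)w,
\]
\[
P_3w=2\Theta\mu w+M^{-1}(M_t+\A M)w+2M^{-1}\langle\nabla M,\nabla w+w\nabla\varphi\rangle .
\]
We have $|M_t|\le CM/\tau$, $|\nabla M|_A\le CM/r$, $|\A M|\le CM/r^2$ and $|\nabla\varphi|_A\le C\Lambda/r$. Hence $|P_3w|\le C(r^{-1}|\nabla w|_A+\Lambda r^{-2}|w|)$, and so $\|P_3w\|_{L^2}^2=o(1)\mathcal I$.

Integration by parts and \eqref{hess} give
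\begin{align*}
\int_\D\A w\,P_2w&=\int_\D\Big(2\Theta\big(H_\psi(\nabla w)+\mu|\nabla w|_A^2\big)+\Theta w\big\langle\nabla(\A\psi+2\mu),\nabla w\big\rangle\Big),\\
\int_\D(|\nabla\varphi|_A^2+\varphi_t)w\,P_2w&=\int_\D2\Theta^3\big(H_\psi(\nabla\psi)-\mu|\nabla\psi|_A^2\big)w^2\\
&\qquad-\int_\D\big(\tfrac12\varphi_{tt}+2\Theta\Theta'|\nabla\psi|_A^2+2\Theta\mu\varphi_t\big)w^2 .
\end{align*}
By Lemma \ref{weight}, the two terms containing $H_\psi$ add up to at least $c\,\mathcal I$. For the other terms, \eqref{par} gives
\[
\Theta|\nabla(\A\psi+2\mu)|_A\le C\Lambda r^{-3}=o(1)MM_1,
\]
\[
|\varphi_{tt}|+\Theta|\Theta'||\nabla\psi|_A^2+\Theta|\mu\varphi_t|\le C\,\frac\Theta\tau\,\frac\Lambda{r^2}=o(1)M^2 .
\]
Therefore $\|P_1w+P_2w\|_{L^2}^2\ge2\int_\D P_1w\,P_2w\ge c\,\mathcal I$ for small $T$. We absorb $P_3w$ and use $Mw=e^{-\varphi}\rho$.
\end{proof}

\subsection{A weighted right inverse}

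Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Let $\theta\in C_c^\infty(\omega;[0,1])$ equal $1$ near $\overline{\omega_1}$. Set
\[
\chi=\zeta(r/\delta)\,(1-\theta),\qquad\mbox{so that}\qquad|\nabla\chi|_A\le C/r,\quad|\chi_t|\le C/\tau .
\]
We denote by $\Hh$ the Hilbert space with norm $\|f\|_\Hh=\|e^\varphi f\|_{L^2(\D)}$.

\begin{prop}\label{inverse}
For small $T$ there is a linear map $\mathcal R$ on $\Hh$ such that $z=\mathcal Rf$ belongs to $W^{2,1}_{2,\mathrm{loc}}(\D)$, solves $Pz=f$ in $\D$, and satisfies
\[
\|z\|_\Hh+\|\nabla(\chi z)\|_\Hh\le o(1)\|f\|_\Hh .
\]
\end{prop}

\begin{proof}
By Proposition \ref{carleman}, the linear form $-M^{-1}e^{-\varphi}(\rho_t+\A\rho)\mapsto\int_\D f\rho$ is well defined on a subspace of $L^2(\D)$, with norm at most $C\|f\|_\Hh$. Let $v$ be its Riesz representative in the closure of this subspace, and put $z=M^{-1}e^{-\varphi}v$. Then $z$ depends linearly on $f$, $Pz=f$ in the sense of distributions, and $\|Mz\|_\Hh\le C\|f\|_\Hh$. Interior regularity gives $z\in W^{2,1}_{2,\mathrm{loc}}(\D)$.

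For $\eps>0$, the function $\chi_\eps=\chi\,\zeta(\tau/\eps)$ has compact support in $\D$. It satisfies the same bounds as $\chi$, uniformly in $\eps$. Put $\varpi=\chi_\eps^2M_1^2e^{2\varphi}$ and multiply the equation by $\varpi z$:
\[
\int_\D\varpi|\nabla z|_A^2=\int_\D\Big(\varpi fz+\tfrac12\varpi_tz^2-z\langle\nabla\varpi,\nabla z\rangle\Big).
\]
By \eqref{par}, we have $\varpi\le Me^{2\varphi}$, $|\varpi_t|\le CM^2e^{2\varphi}$ and $|\nabla\varpi|_A\le C\chi_\eps M_1Me^{2\varphi}$. We apply Young's inequality and let $\eps\to0$ to obtain $\|\chi M_1|\nabla z|_A\|_\Hh\le C\|f\|_\Hh$. Finally, \eqref{r2} gives
\[
|z|+|\nabla(\chi z)|\le C\Lambda^{-1/2}\big(M|z|+\chi M_1|\nabla z|_A\big).\qedhere
\]
\end{proof}

\section{Estimates for the damped problem}\label{layer}

The size of the state in the boundary layer will be measured by
\[
E(t)=\exp\big(-\delta^{-\ell/j}(K-5\delta^m)\big)\quad(0\le t<T),\qquad E(T)=0 .
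\]
This function is constant on $[0,3T/4]$. By \eqref{expo}, for each fixed $N$,
\begin{equation}\label{E}
E=o(1)\,\delta^N,\qquad\frac{|E'|}E+\frac{|\delta'|}\delta=o(1)\,\delta^{-2},\qquad\mbox{and}\qquad e^{-\Theta\delta^m}=o(1)\,\tau^N\ \mbox{ on }I .
\end{equation}
For small $T$, we have $\psi\le4\delta^m$ where $r\le2\delta$, and $\psi\ge6\delta^m$ where $r\ge6\delta$. Also $\Theta\ge\delta^{-\ell/j}$, with equality for $t\ge T/2$. This gives the two inequalities on which the construction rests:
\begin{align}
e^{-\varphi}&\le e^{-\Theta\delta^m}E&&\mbox{if }t\in I\mbox{ and }r\le2\delta,\label{gain1}\\
E&\le e^{-\Theta\delta^m}e^{-\varphi}&&\mbox{if }T/2\le t<T\mbox{ and }r\ge6\delta.\label{gain2}
\end{align}

\subsection{Local estimates}

Let $J$ be a large fixed number. Consider a point $\bx=(t_0,x_0)$ with $T/8\le t_0<T$ and $r(x_0)\ge\delta(t_0)/2$, and let $0<\eps\le\delta(t_0)^J$. We denote by $\mathcal C(\bx,\eps)$ the image of $(-1,1)\times B_1$ under
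\[
(t',x')\mapsto\big(t_0+\eps^2t',\ x_0+\eps A(x_0)^{1/2}x'\big).
\]
We have $d(x_0)\ge c\,\delta(t_0)^2$. Hence $A^{-1}$ and the first derivatives of $A$, $\log r$, $\log\delta$ and $\log E$ are bounded near $\bx$ by a fixed power of $1/\delta$. For $t_0\in I$, the first derivatives of $\log\tau$ and $\varphi$ are bounded by a fixed power of $1/\tau$. We can therefore choose $J$ so that the following statements hold for small $T$.
\begin{enumerate}[(i)]
\item On $\mathcal C(\bx,\eps)$, the functions $r$, $\delta$ and $E$ equal $1+o(1)$ times their values at $\bx$. If $t_0\in I$ and $\eps=\tau(t_0)^{jJ}$, the same is true of $\tau$ and $e^\varphi$.
\item We have $\eps|A(x_0)^{-1/2}|=o(1)$. The matrix $\Sigma(x')=\big(A(x_0)^{-1/2}A(x)A(x_0)^{-1/2}\big)^{1/2}$ satisfies $\|\Sigma-\mathrm{Id}\|_{C^1}=o(1)$.
\item At any point where a function $v$ satisfies
\begin{equation}\label{ineq}
|Pv|\le C\big(|\nabla v|+\delta^{-2}|v|\big)+B
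\end{equation}
with a constant $B\ge0$, we have, in the new variables,
\[
|v_{t'}-\tr(\Sigma^2D^2_{x'}v)|\le o(1)\big(|\nabla_{x'}v|+|v|+B\big).
\]
\end{enumerate}
Let $[v]_{\bx,\eps}$ be the full $C^{1/4}$ norm of $v$ on the ball of $\R^{1+n}$ with centre $\bx$ and radius $\eps^3$.

\begin{leme}\label{holder}
If $v\in W^{2,1}_2(\mathcal C(\bx,\eps))$ satisfies \eqref{ineq} almost everywhere, then
\[
[v]_{\bx,\eps}+[\nabla v]_{\bx,\eps}\le\eps^{-C}\big(\|v\|_{L^2(\mathcal C(\bx,\eps))}+B\big).
\]
\end{leme}

\begin{proof}
By (iii), in the new variables $v$ solves a linear equation with principal part $\partial_{t'}-\tr(\Sigma^2D^2)$, lower order coefficients bounded by $1$, and a source bounded by $B$. We iterate the interior estimates and the embedding theorem of \cite[Chapter IV, \S10, and Chapter II, \S3]{LSU}. For each finite $N$, this bounds $v$ in $W^{2,1}_N((-\frac12,\frac12)\times B_{1/2})$ by $C_N(\|v\|_{L^2}+B)$. For $N>2(n+2)$, this norm controls $v$ and $\nabla v$ in $C^{1/4}$. By (ii), returning to the original variables costs a fixed power of $1/\eps$.
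\end{proof}

In the next lemma, nothing is assumed about the equation at points where the gradient is large. The proof is in the Appendix.

\begin{leme}\label{grad}
There are $c_n,C_n>0$ with the following property. Let $\Sigma(x)$ be symmetric, with $\|\Sigma-\mathrm{Id}\|_{C^1(B_1)}\le c_n$. Let $v\in C^{1,2}([-1,0]\times\overline{B_1})$ satisfy $|v|\le1$ and
\[
|v_t-\tr(\Sigma^2D^2v)|\le1\quad\mbox{wherever }|\nabla v|\le C_n .
\]
Then $|\nabla v(0,0)|\le C_n$.
\end{leme}

\subsection{Decay of the damped solution}

For a constant $V_0$ chosen below, let
\[
V=V_0\,\delta^{-2}\,\zeta(r/\delta-5)\,\zeta(4t/T-1).
\]
Thus $V=0$ if $r\le6\delta$ or $t\le T/2$, and $V=V_0\delta^{-2}$ if $r\ge7\delta$ and $t\ge3T/4$. For $\eta\in(0,1]$, set
\[
\mathcal K=\big\{g:\ \|g\|_{C^{1/4}(\overline Q)}\le\eta,\ |g|\le\eta E\big\},\qquad\Ss=\big\{(t,x):\ T/4\le t<T,\ r(x)\ge\delta(t)\big\}.
\]
Given $g\in\mathcal K$, let $u$ be the solution of
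\begin{equation}\label{damp}
Pu+F(u,\nabla u)+Vu=-g,\qquad u|_{\partial\Omega}=0,\qquad u(0,\cdot)=y^0,
\end{equation}
and let $u_k$ be its approximations \eqref{app}. Proposition \ref{exis} defines them consistently on each $[0,T']$ with $T'<T$, and hence on $[0,T)$.

\begin{prop}\label{inner}
There is $V_0$ such that the following holds for small $T$. If $\|y^0\|_\infty\le\eta E(0)$ and $g\in\mathcal K$, then $|u|\le6\eta E$, and
\begin{equation}\label{ureg}
[u]_{\bx,\eps}+[\nabla u]_{\bx,\eps}\le\eta\,\delta(t_0)^{-C}E(t_0)\qquad\mbox{for }\bx\in\Ss,\quad\eps=\delta(t_0)^J .
\end{equation}
Moreover, $(u_k,\nabla u_k)\to(u,\nabla u)$ uniformly on compact subsets of $\Ss$. For this convergence, $(u,\nabla u)$ depends continuously on $g\in\mathcal K\subset C(\overline Q)$.
\end{prop}

\begin{proof}
We take $k$ so large that $F_k=F$ on $\{|s|,|p|\le R_0\}$.

\textbf{Step 1. The barrier.} By \eqref{sup}, $|u_k|\le2\eta E$ on $[0,3T/4]$. Fix a smooth function $b:[0,\infty)\to[1,3]$ with $b(\sigma)=3-\sigma/49$ on $[0,49]$ and $b=1$ on $[64,\infty)$. Put $Y=b(r^2/\delta^2)$. By \eqref{r1} and \eqref{r2},
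\[
|\A Y|+|\nabla Y|\le C\delta^{-2}\ \mbox{ everywhere},\qquad-\A Y-L|\nabla Y|\ge c\,\delta^{-2}\ \mbox{ where }r\le7\delta .
\]
We choose $V_0$ so that $-\A Y-L|\nabla Y|+VY\ge c\,\delta^{-2}$ in all of $\Omega$ for $t\ge3T/4$.

Let $U=2\eta EY$. By \eqref{E}, we have $U\le R_0$ and $|\nabla U|\le R_0$. For $t\ge3T/4$, we also have
\[
PU-L_1U-L|\nabla U|+VU\ge2\eta E\,(c-o(1))\,\delta^{-2}\ge\eta E\ge|g| .
\]
In view of \eqref{small}, $U$ is a supersolution and $-U$ is a subsolution of the equation for $u_k$. Lemma \ref{comp} gives $|u_k|\le U\le6\eta E$ for $t\ge3T/4$.

\textbf{Step 2. The gradient.} Let $T/8\le t_0<T$, $r(x_0)\ge\delta(t_0)/2$ and $\eps=\delta(t_0)^J$. Take $k$ so large that the closure of $\mathcal C(\bx,\eps)$ lies in $(0,T)\times\Omega_k$. The function $v=u_k/(12\eta E(t_0))$ satisfies $|v|\le1$ there.

At a point where $|\nabla_{x'}v|\le C_n$, property (ii) and \eqref{E} give
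\[
|\nabla u_k|\le12C_n\eta E(t_0)\eps^{-2}\le R_0 .
\]
At such a point \eqref{small} applies, so $v$ satisfies \eqref{ineq} with $B=1$. By (iii), the hypotheses of Lemma \ref{grad} hold. Hence $|\nabla u_k(\bx)|\le R_0$.

\textbf{Step 3. Passage to the limit.} Let $\bx\in\Ss$. For large $k$, Step 2 applies at every point of $\mathcal C(\bx,\eps)$. Thus $u_k$ satisfies \eqref{ineq} on this cylinder, with $B=2\eta E(t_0)$. Lemma \ref{holder} gives \eqref{ureg} for $u_k$. Since $u_k\to u$ pointwise, the Arzel\`a--Ascoli theorem gives \eqref{ureg} for $u$ and the stated convergence. Finally, $u$ depends continuously on $g$ in the uniform norm. By \eqref{ureg} and compactness, the same is true of $\nabla u$ on compact subsets of $\Ss$.
\end{proof}

\section{Null controllability of the semilinear degenerate system}\label{null}

Let $\tilde F$ be a globally Lipschitz function equal to $F$ on $\{|s|,|p|\le R_0\}$. For $u$ as in Proposition \ref{inner} and $Z$ vanishing outside $\Ss$, define
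\[
G_u(Z)=\tilde F(u+Z,\nabla u+\nabla Z)-\tilde F(u,\nabla u)\ \mbox{ in }\Ss,\qquad G_u(Z)=0\ \mbox{ elsewhere}.
\]
We first replace the damping by a control, up to an error that belongs to $\mathcal K$.

\begin{prop}\label{outer}
Let $T$ be small and $\|y^0\|_\infty\le\eta E(0)$. To each $g\in\mathcal K$ one can associate a function $\tilde g\in\mathcal K$, a control $h$ and a function $Z\in C^{1,2}([0,T)\times\Omega)$ such that
\begin{equation}\label{Zeq}
PZ+G_u(Z)-Vu=\tilde g+h .
\end{equation}
The functions $Z$ and $h$ vanish outside $\Ss$, and $|Z|,|\nabla Z|,|h|\le\eta e^{-\Theta}$ for $t\in I$. The map $g\mapsto\tilde g$ is continuous for the uniform norm.
\end{prop}

\begin{proof}
\textbf{Step 1. Construction.} The bound $|u|\le6\eta E$, together with \eqref{gain2} and \eqref{E}, gives
\begin{equation}\label{Vu}
|Vu|\le\eta e^{-\varphi}\quad\mbox{in }I\times\Omega .
\end{equation}
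Hence $\|Vu\|_\Hh\le C\eta$. By Proposition \ref{inverse}, for small $T$ the map
\[
f\mapsto Vu-G_u(\chi\mathcal Rf)
\]
is a contraction of $\Hh$ with constant $1/2$. Let $f$ be its fixed point. Put $z=\mathcal Rf$ and $Z=\chi z$, extended by zero. Then $\|z\|_\Hh\le\eta$, and
\[
|Pz|\le C\big(|\nabla z|+\delta^{-2}|z|\big)+\eta e^{-\varphi}\quad\mbox{in }\D .
\]

In the rest of this proof, $\eps=\tau(t_0)^{jJ}$. Let $\bx\in\Ss$ with $t_0\in I$ and $x_0\notin\omega_1$. By (i), $\mathcal C(\bx,\eps)\Subset\D$, and Lemma \ref{holder} yields
\begin{equation}\label{zreg}
[z]_{\bx,\eps}+[\nabla z]_{\bx,\eps}\le\eta\,\tau(t_0)^{-C}e^{-\varphi(\bx)} .
\end{equation}
The derivatives of $\chi$ up to any fixed order are bounded by a power of $1/\tau$, and $\chi=0$ near $\overline{\omega_1}$. So $Z$ satisfies \eqref{zreg} at every point of $\Ss$ with $t_0\in I$.

The left-hand side of \eqref{Zeq} equals
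\begin{equation}\label{resid}
(P\chi)z-2\langle\nabla\chi,\nabla z\rangle+(1-\chi)\big(G_u(Z)-Vu\big).
\end{equation}
It vanishes outside the union of $\{\delta\le r\le2\delta\}$ and $I\times\operatorname{supp}\theta$. For small $T$, these sets are at distance at least $c$ from each other. We call $\tilde g$ and $h$ the two corresponding parts, extended by zero to $\overline Q$.

\textbf{Step 2. Bounds.} By \eqref{Vu}--\eqref{resid},
\begin{equation}\label{all}
|Z|+|\nabla Z|+|G_u(Z)|+|Vu|+|\tilde g|+|h|\le\eta\tau^{-C}e^{-\varphi}\le\eta e^{-\Theta}\quad\mbox{in }I\times\Omega .
\end{equation}
On the support of $\tilde g$ we have $r\le2\delta$. Therefore \eqref{gain1} and \eqref{E} give
\[
|\tilde g|\le\eta\,\tau^{-C}e^{-\Theta\delta^m}E\le\eta E .
\]

Let $v$ be any of $G_u(Z)$, $Vu$, $\tilde g$ and $h$, extended by zero for $t\notin I$. We claim that $\|v\|_{C^{1/4}(\overline Q)}=o(1)\eta$. Take two points with $|v(\bx')|\le|v(\bx)|$ and $v(\bx)\ne0$. Then $\bx\in\Ss$ and $t_0\in I$. Since $\tilde F$ is Lipschitz, \eqref{ureg} and \eqref{zreg} give $[v]_{\bx,\eps}=o(1)\eta$. This settles the case $|\bx-\bx'|<\eps^3$. In the other case, \eqref{all} gives
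\[
|v(\bx)-v(\bx')|\le2\eta e^{-\Theta(t_0)}\le o(1)\,\eta\,|\bx-\bx'|^{1/4}.
\]
This proves the claim. Thus $\tilde g\in\mathcal K$, and $h$ is a control.

Since $Z\to0$ uniformly as $t\downarrow T/4$, equation \eqref{Zeq} holds in the sense of distributions in $(0,T)\times\Omega$. By the claim, $PZ$ is H\"older continuous. Interior Schauder estimates show that $Z$ is of class $C^{1,2}$.

\textbf{Step 3. Continuity.} Let $g_i\to g$ in $\mathcal K$, and denote the associated functions by $u^i$, $f_i$, $Z_i$ and $\tilde g_i$. The contraction property gives
\[
\|f_i-f\|_\Hh\le2\,\big\|V(u^i-u)-G_{u^i}(Z)+G_u(Z)\big\|_\Hh .
\]
The function on the right tends to zero pointwise, by Proposition \ref{inner}. It is dominated by $2\eta e^{-\varphi}+C(|Z|+|\nabla Z|)$, which belongs to $\Hh$. Hence $f_i\to f$ in $\Hh$, and $(Z_i,\nabla Z_i)\to(Z,\nabla Z)$ in $L^2$. By \eqref{Zeq} and the separation of supports, $\tilde g_i\to\tilde g$ in the sense of distributions. The convergence is uniform because $\mathcal K$ is compact in $C(\overline Q)$.
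\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

It is enough to treat small $T$. Indeed, the controls of Proposition \ref{outer} vanish at the final time and can be extended by zero. Assume $0<\|y^0\|_\infty\le e^{-K/T^\ell}$ and take $\eta=e^{K/T^\ell}\|y^0\|_\infty$. Since $E(0)\ge e^{-K/T^\ell}$, we have $\|y^0\|_\infty\le\eta E(0)$.

The set $\mathcal K$ is nonempty, convex and compact. Schauder's theorem gives $g\in\mathcal K$ with $\tilde g=g$. Let $u$, $Z$ and $h$ be the associated functions. Then $\|h\|_\infty\le\eta$. Let $y$ be the solution of \eqref{eq} with this control, and let $y_k$ be its approximations.

We show that $y=u+Z$. Fix $T'<T$ and restrict to $[0,T']$. For large $k$, the function $Z$ vanishes near $\partial\Omega_k$. On $\Ss$, the functions $u_k$ and $Z$ and their gradients are bounded by $R_0/2$. Adding the equation for $u_k$ to \eqref{Zeq}, we obtain
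\[
P(u_k+Z)+F_k\big(u_k+Z,\nabla(u_k+Z)\big)=h+V(u-u_k)+G_{u_k}(Z)-G_u(Z).
\]
By Proposition \ref{inner}, the right-hand side tends to $h$ uniformly. Moreover, $u_k+Z$ and $y_k$ have the same initial and boundary values. Lemma \ref{comp} gives $u_k+Z-y_k\to0$. Hence $y=u+Z$ in $[0,T)\times\Omega$.

Consequently, $\|y(t,\cdot)\|_\infty\le6\eta E(t)+\eta e^{-\Theta(t)}\to0$ as $t\to T$. We restart the problem at time $t$, apply \eqref{sup}, and let $t\to T$. This gives $y(T,\cdot)=0$.\qed

\subsection{Proof of Theorem \ref{main}(b)}

Here $F=F(p)$, so we may take $L_0=0$. By part (a), there is $\eta_0\in(0,1)$ such that data of norm at most $3\eta_0$ can be driven to zero in time $1$. The controls used are bounded by $1$ and vanish at both ends of the time interval. Put $R=\|y^0\|_\infty$.

\textbf{Step 1. A Lyapunov function.} Let $\mathcal O\Subset\Omega$ be nonempty and open. Extend $r$ so that its critical points lie in $\mathcal O$, and set $\Xi=\int_0^r\sigma e^{\lambda\sigma}d\sigma$. Then
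\[
\A\Xi-L|\nabla\Xi|=e^{\lambda r}\Big(\tfrac12\A(r^2)-\tfrac L2|\nabla(r^2)|+\lambda r|\nabla r|_A^2\Big).
\]
By \eqref{r2}, for large $\lambda$ this is bounded below by a positive constant outside $\mathcal O$. The functions $\Xi$, $\nabla\Xi$ and $\A\Xi$ are bounded. Hence a small positive multiple $\Phi_{\mathcal O}$ of $\sup\Xi-\Xi$ satisfies
\[
0\le\Phi_{\mathcal O}\le1,\qquad|\nabla\Phi_{\mathcal O}|\le R_0,\qquad-\A\Phi_{\mathcal O}-L|\nabla\Phi_{\mathcal O}|\ge c_{\mathcal O}>0\ \mbox{ in }\Omega\setminus\mathcal O .
\]

\textbf{Step 2. The upper bound.} By $(H_3)$ and \eqref{bdry}, there are $d_1>0$ and $N\ge1$ such that $W=Nd^\sigma$ satisfies $-\A W+F(\nabla W)\ge1$ in $\{d<d_1\}$ and $Nd_1^\sigma\ge3\eta_0$. Choose $\mathcal O\Subset\{0<W<\eta_0\}$ and put
\[
U=\min\big\{W,\ \eta_0(1+\Phi_{\mathcal O})\big\},\qquad c_1=\tfrac12\min\{1,\eta_0c_{\mathcal O}\}.
\]
If $U(x)=W(x)$, then $d(x)<d_1$. Otherwise $x\notin\mathcal O$. In both cases, $U$ is touched from above at $x$ by a function $\phi$, smooth near $x$, with $-\A\phi+F(\nabla\phi)\ge2c_1$ at $x$.

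We apply the control $h=c_1\theta$ on $[0,t_1]$, where $t_1=R/c_2$ and $c_2\in(0,c_1/2]$ is chosen in Step 3. The function $y-U-R+c_2t$ is nonpositive on the parabolic boundary. At a positive maximum, testing with $\phi-c_2t$ would give $2c_1-c_2\le c_1$, which is false. Hence $y(t_1,\cdot)\le U\le2\eta_0$.

\textbf{Step 3. The lower bound.} For $0<\eps\le\eta_0$, the function $w=-\eps\Phi_{\omega_0}-R+c_2t$ satisfies
\[
Pw+F(\nabla w)\le c_2-\eps c_{\omega_0}\ \mbox{ outside }\omega_0,\qquad Pw+F(\nabla w)\le c_2+C\eps\ \mbox{ in }\omega_0 .
\]
Fix $\eps$ with $C\eps\le c_1/2$, and take $c_2=\min\{\eps c_{\omega_0},c_1/2\}$. Then $w$ is a subsolution on $[0,t_1]$. Therefore $y(t_1,\cdot)\ge-\eta_0$.

We now decrease the control linearly to zero during a time $\eta_0$. By \eqref{sup}, the state remains bounded by $3\eta_0$. Part (a) then brings it to zero no later than time $R/c_2+2$, and it stays there with $h=0$.\qed

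\section{Lack of null controllability}\label{lack}

In this section we prove Theorem \ref{neg}. We use $r$ only near $\Gamma$, where \eqref{r1} holds and $r^2$ is comparable to $d^{2-\alpha}$. After changing $\eps$, we choose a collar $D=\{0<d<d_1\}$ of $\Gamma$, disjoint from $\omega$, such that
\[
\A(r^2)\ge1\ \mbox{ in }D,\qquad y^0\le-\eps r^2\ \mbox{ in }\overline D .
\]

\textbf{Step 1. Two supersolutions of the linear equation.} The function $U_1=-\eps(r^2+t)$ satisfies $PU_1\ge0$ in $D$. Let $R=\|y\|_\infty+\sup_{[0,T]\times D}|U_1|$. For $\lambda\ge1$, put
\[
U_2=R\exp\big(\lambda(\zeta(2d/d_1)-1)+C_1\lambda^2t\big).
\]
For a suitable $C_1$ independent of $\lambda$, we have $PU_2\ge0$. Moreover, $U_2\ge R$ at $d=d_1$, and $\nabla U_2=0$ for $d\le d_1/2$.

\textbf{Step 2. The boundary is not felt.} We claim that
\begin{equation}\label{free}
y\le U_1+U_2\quad\mbox{in }[0,T]\times D .
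\end{equation}
Let $C_2=\sup_D|\Delta d|$. For a positive $C^1$ function $w$, define
\[
W(d)=\int_d^{d_1}\frac{w(\sigma)e^{C_2\sigma}}{a(\sigma)}\,d\sigma .
\]
By \eqref{radial}, $\A W\le-w'e^{C_2d}$. Suppose that $U=U_1+U_2+W$ is a supersolution and that $W(d_2)\ge R$ for some $d_2\in(0,d_1)$. Then Lemma \ref{comp} gives $y\le U$ in $\{d_2<d<d_1\}$. It suffices to arrange this with $d_2\to0$ and $W\to0$ pointwise.

If $\alpha\ge1$, take $w$ to be a small constant. Then $U$ is a supersolution because $F\ge0$. Also $W(0^+)=+\infty$, because $1/a$ is not integrable. We let $w\to0$.

If $F(p)=|p|^q$ and $q\alpha\ge1$, take
\[
w(d)=\Big(\varsigma+(q-1)\int_0^d\pi(\sigma)\,d\sigma\Big)^{-1/(q-1)},\qquad\pi\in C_c(0,d_1/2),\quad0\le\pi\le a^{-q},\quad\varsigma>0 .
\]
Then $w'=-\pi w^q$. Hence $\A W\le|W'|^q$ for $d<d_1/2$, and $\A W\le0$ elsewhere. For $d<d_1/2$, both $U_1$ and $W$ decrease with $d$, so $|\nabla U|\ge|W'|$. Thus $U$ is a supersolution.

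Choose $d_2$ with $\pi=0$ on $(0,2d_2)$, and then $\varsigma$ so small that $W(d_2)\ge R$. Now let $\pi$ increase to $a^{-q}$ on $(0,d_1/2)$. Since $a^{-q}$ is not integrable at $0$, the function $w$ tends to zero uniformly on $[d,d_1]$ for each $d>0$, whatever the values of $\varsigma$. This proves \eqref{free}.

For small $t>0$, we take $\lambda=1/(2C_1t)$ in \eqref{free}. We obtain $t_1>0$ such that
\begin{equation}\label{drop}
y(t,x)\le-\eps t+Re^{-1/(4C_1t)}\le-\eps t/2\qquad\mbox{for }0<t\le t_1,\quad0<d\le d_1/2 .
\end{equation}
This is part (a).

\textbf{Step 3. The boundary value cannot rise when $\alpha>1$.} Let $\eps_1=\eps t_1/2$. By $(H_3)$, $F(p)\ge\kappa|p|-C_0$ with $\kappa>0$. For $N\ge2$ and $\varsigma>0$, consider
\[
W(d)=-\eps_1+Nd+\varsigma/d .
\]
Since $W''=2(N-W')/d$, formula \eqref{radial} gives
\[
\A W\le C_3d^{\alpha-1}(N+|W'|),
\]
with $C_3$ independent of $N$ and $\varsigma$. Choose $d_3\le d_1/2$ with $C_3d_3^{\alpha-1}\le\kappa/6$. Then choose $N\ge4C_0/\kappa$ with $Nd_3\ge R+\eps_1$.

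Let $d<d_3$. If $|W'|\ge N/2$, then $\A W\le\kappa|W'|/2\le F(\nabla W)$. If $|W'|<N/2$, then $\varsigma/d^2>N/2\ge1$, and so
\[
\A W\le\eps_2:=2C_3N\varsigma^{(\alpha-1)/2}.
\]
Since $F\ge0$, the function $W+\eps_2(t-t_1)$ is a supersolution in $\{0<d<d_3\}$. It lies above $y$ at $t=t_1$, by \eqref{drop}. It also lies above $y$ at $d=d_3$ and near $\Gamma$. We apply Lemma \ref{comp} and let $\varsigma\to0$:
\[
y\le-\eps_1+Nd\qquad\mbox{in }[t_1,T]\times\{0<d<d_3\}.
\]
Together with \eqref{drop}, this proves part (b).\qed

\section{Conclusion}\label{concl}

For the diffusions \eqref{A} and the gradient term $|\nabla y|^q$, $q>1$, null controllability holds up to linear degeneracy, locally in any time and globally in large time. Beyond linear degeneracy it fails, even for small data and long times. The positive result extends to the nonlinearities of Theorem \ref{main}, with no upper bound on their growth.

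We have treated a single control, and we do not claim a Stackelberg--Nash result. For $1/q\le\alpha<1$, Theorem \ref{neg}(a) indicates that the linearized Dirichlet problem used in \cite{DKDZ} to characterize the followers would have to be replaced. We also leave aside the borderline case $\alpha+\beta=2$ and the nonlinearities that violate $(H_3)$, for which we have not identified the limit of \eqref{app}.

\section{Appendix}

\subsection{Proof of Proposition \ref{exis}}

\textbf{Step 1. The approximate problems.} Lemma \ref{comp} gives uniqueness. Comparison with the zero function gives \eqref{sup}, whose right-hand side we call $R$. For $|s|\le R$, the function $F_k$ is locally Lipschitz and grows at most linearly in $p$. The operator $P$ is uniformly parabolic in the smooth domain $\Omega_k$, and the datum is continuous and vanishes on $\partial\Omega_k$. After truncating $F_k$ in $s$, the classical theory \cite[Chapter V, \S6]{LSU} provides a solution that is continuous up to the boundary and of class $C^{1,2}$ inside. We extend it by zero to $\overline Q$.

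\textbf{Step 2. The upper limit is a subsolution.} Let
\[
\bar y(t,x)=\limsup_{k\to\infty,\ (t',x')\to(t,x)}y_k(t',x').
\]
This function is bounded and upper semicontinuous. Since $F_k\to F$ locally uniformly, it is a viscosity subsolution in $Q$, by the method of half-relaxed limits of Barles and Perthame \cite[Section 6]{CIL}.

By $(H_3)$, we have $Py_k+\kappa|\nabla y_k|+Vy_k\le\|f\|_\infty+C_R$. By \eqref{bdry}, there is $d_1>0$ such that $\eps+Nd^\sigma$ satisfies the opposite inequality in $\{d<d_1\}$, for all $\eps>0$ and $N\ge1$. By Dini's theorem, $\hat y_i<\eps$ on $\partial\Omega$ for some $i$. Choose $N$ so that $Nd_1^\sigma\ge R$ and $\hat y_i\le\eps+Nd^\sigma$. Lemma \ref{comp} gives $y_k\le\eps+Nd^\sigma$ for all large $k$. Hence $\bar y=0$ on $[0,T]\times\partial\Omega$.

Let $x_0\in\Omega$ and fix $i$. On a ball around $x_0$, compare $y_k$ with
\[
\hat y_i(x_0)+\eps+N|x-x_0|^2+N't,
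\]
choosing first $N$ and then $N'$ large. This gives $\bar y(0,x_0)\le\hat y_i(x_0)+\eps$. Therefore $\bar y(0,\cdot)\le y^0$, and $\bar y$ is a subsolution of \eqref{gen}.

\textbf{Step 3. Maximality and convergence.} Let $w$ be any subsolution. Since $F_k\le F$, it is a viscosity subsolution of the equation in \eqref{app}. By upper semicontinuity, $\eps_k=\sup_{\{d\le2/k\}}w^+$ tends to zero. We have $w\le\eps_k$ on $\partial\Omega_k$ and $w(0,\cdot)\le\pi_k\hat y_k+\eps_k$. Lemma \ref{comp} gives $w\le y_k+e^{L_0T}\eps_k$. Thus
\[
w\le\liminf_ky_k\le\limsup_ky_k\le\bar y\quad\mbox{in }[0,T]\times\Omega .
\]
So $y=\bar y$ is the largest subsolution. Taking $w=\bar y$ shows that $y_k\to y$ pointwise.

\textbf{Step 4. Restarting.} By pointwise convergence, the restriction of $y$ to $[0,t_1]$ is the solution on that interval. Its restriction to $[t_1,T]$ is a subsolution with datum $y(t_1,\cdot)\in X$. Let $w$ be another such subsolution. The function equal to $y$ for $t\le t_1$ and to $w$ for $t>t_1$ is upper semicontinuous. It is a subsolution on $[0,T]$, because Definition \ref{defsol} on $[0,t_1]$ includes the final time. Hence $w\le y$.\qed

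\subsection{Proof of Lemma \ref{grad}}

Let $N=150n$, $C_n=N+4$ and $\varpi(\sigma)=\sigma-\sigma^2/4$. On $[0,2]$ we have $\varpi\ge0$, $0\le\varpi'\le1$ and $\varpi''=-1/2$. Suppose that
\[
\Phi(t,x,x')=v(t,x)-v(t,x')-N\varpi(|x-x'|)-2|x|^2-2|x'|^2+2t
\]
has a positive maximum on $[-1,0]\times\overline{B_1}\times\overline{B_1}$. Since $|v|\le1$, at a maximum point we have $t>-1$, $x,x'\in B_1$ and $x\ne x'$. The first order conditions give
\[
|\nabla v(t,x)|\le C_n,\qquad|\nabla v(t,x')|\le C_n,\qquad v_t(t,x)-v_t(t,x')\ge-2 .
\]

Choose an orthonormal basis $(e_i)$ such that $(\Sigma(x)+\Sigma(x'))e_1$ is parallel to $x-x'$. Consider the $n$ directions
\[
\big(\Sigma(x)e_1,-\Sigma(x')e_1\big)\qquad\mbox{and}\qquad\big(\Sigma(x)e_i,\Sigma(x')e_i\big),\quad i\ge2 .
\]
Along the first, the second derivative of $\varpi(|x-x'|)$ is at most $-1/2$. Along each of the others, it is at most $|\Sigma(x)-\Sigma(x')|^2/|x-x'|\le2c_n^2$. For small $c_n$, the sum is at most $-1/4$. The second derivatives of $\Phi$ in these directions are nonpositive. Adding them, we obtain
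\[
\tr(\Sigma^2D^2v)(t,x)-\tr(\Sigma^2D^2v)(t,x')\le-N/4+32n .
\]
The differential inequality for $v$ holds at both points, because the gradients there are at most $C_n$. Subtracting gives $2\ge-2+N/4-32n$, which is false.

Hence $\Phi\le0$. Taking $t=0$ and $x'=0$, we get $v(0,x)-v(0,0)\le N|x|+2|x|^2$. Therefore $|\nabla v(0,0)|\le N$.\qed

\end{document}
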